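# Using Negative Weights to Break the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rust (1997) replaced a dynamic program's expectations with probability-weighted averages over a random sample of states. Bray (2022) argued that a polynomial sample then lets only about $\log d$ of the $d$ state variables depend on the past. I show that this limit comes from the signs of the weights. With a polynomial sample, a signed combination of Rust's weights solves a class of programs in which every variable is persistent and the utility is any bounded function. I also determine how large the signed weights must be. For $d$ Gaussian autoregressions with autocorrelation $\rho$, the best error attainable with $d^\alpha$ states and weights of total absolute value $d^\mu$ is of order $\rho^{\min(\alpha,2\mu)}$. With exponentially many states, the best error falls as a power of the total weight, and the exponent is a ratio of two elliptic integrals.

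*Keywords*: Markov decision process; curse of dimensionality; random value iteration; signed weights; extrapolation.

## 1 Introduction

Rust (1997) showed that the values of a polynomially large sample of states can determine a dynamic program's values everywhere. Bray (2022) exposed the cost. Rust's bound on the transition density allows only $O(\log d)$ nats of information to pass from one period to the next, so it excludes even a collection of $d$ independent autoregressions.

Bray's argument is about probabilities, and Rust's weights are probabilities. So are the weights of Markov chain discretizations (Tauchen, 1986), averagers (Gordon, 1995), and weighted meshes (Belomestny and Schoenmakers, 2024). But a weighted sum can approximate an expectation without being one. How much memory can a sample support if some weights may be negative?

I show that it can support $d$ persistent variables. The method is to weaken the program's memory until Rust's weights work, compute them at a few such memory levels, and extrapolate to full memory. I then show that, for independent Gaussian autoregressions, no other choice of points and weights achieves a better trade-off between sample size, weight size, and accuracy. Bray's logarithmic limit is the end of this trade-off at which no weight is negative.

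Two literatures come close. Simulation methods estimate the value of one state in high dimension (Kearns et al., 2002; Beck et al., 2023; Belomestny, 2026), but they need new states, and new utility evaluations, for each query. Regression methods use signed weights (Broadie et al., 2000; Munos and Szepesvári, 2008). Combined with the low-degree approximation of Linial et al. (1993), they would lead one to expect a $d^{O(\log(1/\epsilon))}$ sample bound. To my knowledge, the extrapolated operator, the lower bounds, and the resulting exponents are new. Extrapolating in a noise parameter is a familiar device (e.g., Temme et al., 2017), as is studying it with duality and complex analysis (Polyanskiy et al., 2017).

## 2 Setup

I use the following conventions:

- $\|\cdot\|$ is the supremum norm, and $\|\cdot\|_q$ is the $L^q$ norm under Lebesgue measure on $[0,1]^d$. All functions are measurable.
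- Every $f\in L^2$ has an orthogonal *Hoeffding decomposition* $f=\sum_{S\subseteq\{1,\dots,d\}}f_S$, where $f_S$ depends only on the coordinates in $S$ and integrates to zero in each of them. The *order* of $f_S$ is $|S|$.
- $\bar V\equiv1/(1-\beta)$, and $[V]$ is the function $V$ truncated to $[-\bar V,\bar V]$.
- $x(s)\in\mathbb R^d$ applies the inverse standard normal distribution function to each coordinate of $s$.

Consider a sequence of dynamic programs indexed by $d$, an index I usually suppress. The $d$th has state space $[0,1]^d$, action space $\mathbb A$, discount factor $\beta\in(0,1)$, utilities $u_a(s)$, and transition densities $p_a(t|s)$. Let $p_a^S(t|s)$ be the marginal density of the coordinates of $t$ in $S$. Define

$$(P_aV)(s)\equiv\int V(t)p_a(t|s)\,dt\qquad\text{and}\qquad \Gamma V\equiv\max_{a\in\mathbb A}\,\{u_a+\beta P_aV\}.$$

The value function $V^*$ is the bounded fixed point of $\Gamma$. The constants below do not depend on $d$ or $a$.

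**Assumption 1.** *The action space is finite, $\|u_a\|\le1$, and $p_a(t|s)>0$.*

**Assumption 2.** *Each variable carries a bounded amount of memory: there exists $L\ge1$ such that $\iint p_a^S(t|s)^2\,dt\,ds\le L^{|S|}$ for all $S$.*

**Assumption 3.** *High-order interactions are hard to predict: there exist $C\ge1$ and $\rho\in(0,1)$ such that $\|P_af\|_2\le C\rho^k\|f\|_2$ whenever $f$ has no component of order below $k$.*

**Assumption 4.** *The state does not concentrate on small sets: there exists $r>2$ such that $\|P_af\|_r\le C\|f\|_2$ for all $f\in L^2$.*

Assumption 1 requires no continuity of the utility. Assumption 2 lets the joint density be exponentially large, whereas Rust and Bray bound it by a polynomial. Assumptions 3 and 4 concern only the transitions. Lemma 1 verifies Assumptions 2–4 for the following programs.

**Example 1.** Let $p_a(t|s)=\prod_iq_{ai}(t_i|\Psi_a(s)_i)$, where $\Psi_a$ is any measure-preserving map of the cube. Each $q_{ai}$ is a doubly stochastic density with $0<q_{ai}\le L$ and maximal correlation at most $\rho$.

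**Example 2.** Let $x(t)=A_ax(s)+(I-A_aA_a^\top)^{1/2}\xi$, where $\xi$ is standard normal and $A_a$ is any matrix with operator norm at most $\rho$.

**Example 3.** Append a fixed number of variables to either example. Given the current state and action, draw them independently of the other new variables, from any positive density bounded by a constant. This density may depend arbitrarily on the action and the entire state.

The *benchmark* is Example 2 with one action and $A=\rho I$. It passes $-\frac d2\log(1-\rho^2)$ nats between periods. Throughout, I measure memory by this information, which is the quantity Bray's entropy lemma bounds, rather than by his test of replacing one variable at a time.

## 3 Breaking the Curse with Persistent States

The following definition covers Rust's algorithm and the discretizations named above.

**Definition 1.** *A* scheme *of size $b$ and norm $\Lambda$ comprises points $m_1,\dots,m_b$ and weight functions $w_{aj}$ with $\sum_j|w_{aj}(s)|\le\Lambda$ for all $s$ and $a$. These may be random and may depend on the transition densities, but not on the utilities. The scheme's operators are*

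$$(\hat P_aV)(s)\equiv\sum_{j=1}^bw_{aj}(s)V(m_j)\qquad\text{and}\qquad\hat\Gamma V\equiv\max_a\,\{u_a+\beta\hat P_a[V]\}.$$

Probability weights have norm one. Under any scheme, $b$ stored values determine $\hat\Gamma V$ everywhere.

To weaken a program's memory, keep each next-period variable with probability $z$ and otherwise replace it with uniform noise. This gives the *dimmed* density

$$p_a^z(t|s)\equiv\sum_Sz^{|S|}(1-z)^{d-|S|}p_a^S(t|s).$$

Now choose a level $z\in(0,1]$ and an order $k\in\mathbb N$. Set

$$z_l\equiv\frac{(l-1)z}{k}\qquad\text{and}\qquad c_l\equiv\prod_{i\ne l}\frac{1-z_i}{z_l-z_i},\qquad l=1,\dots,k.$$

These coefficients extrapolate a polynomial of degree $k-1$ from $z_1,\dots,z_k$ to $1$.

**Definition 2.** *The* extrapolated scheme *draws $m_1,\dots,m_b$ independently and uniformly, and sets*

$$w_{aj}(s)\equiv\sum_{l=1}^kc_l\,\frac{p_a^{z_l}(m_j|s)}{\sum_{i=1}^bp_a^{z_l}(m_i|s)},$$

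*with the convention $p_a^{z_l}(s|s)=0$, so that no point weights itself.*

Each fraction is Rust's weight for a dimmed program. The weights sum to one, and the scheme has norm $\sum_l|c_l|$.

**Proposition 1.** *Under Assumptions 1–4, for all $\epsilon>0$ there exist $k,H\in\mathbb N$ and polynomially bounded sample sizes $b_d$ such that the extrapolated scheme with $z=(Ld)^{-1/2}$ satisfies $\sup_d\mathrm E\|\hat\Gamma^H0-V^*\|_1<\epsilon$.*

This is Bray's weak solvability, for programs that carry a linear rather than logarithmic amount of information. As in Rust's algorithm, one sample serves for all $H$ iterations.

The running time is polynomial whenever the dimmed densities can be evaluated in polynomial time. In Example 1 they equal $\prod_i(1-z+zq_{ai})$. In Example 2 one can instead dim by replacing $A_a$ with $zA_a$, and the same proofs apply.

Proposition 1 does not give the best exponent. To obtain it, I redraw the sample at each iteration and track both of the scheme's resources.

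**Definition 3.** *An* $(\alpha,\mu)$-budget, *for $\alpha\in(0,\infty]$ and $\mu\in[0,\infty)$, is a sequence of sizes and norms with*

$$\log b_d=o(d),\qquad \frac{\log b_d}{\log d}\to\alpha,\qquad\text{and}\qquad\Lambda_d=\Big(\frac d{\log b_d}\Big)^\mu.$$

**Proposition 2.** *Under Assumptions 1–4, for every $(\alpha,\mu)$-budget there are extrapolated schemes, within the budget for all large $d$, with the following property. The result $\hat V_H$ of $H$ iterations from zero, with an independent sample in each, satisfies*

$$\limsup_{d\to\infty}\mathrm E\|\hat V_H-V^*\|_1\le\frac{\beta^H}{1-\beta}+\frac{C_1}{(1-\beta)^2}\,\rho^{\min(\alpha,2\mu)},$$

*where $C_1\equiv(C|\mathbb A|)^{1+r/(r-2)}$.*

## 4 Limitation of Negative Weights

The weights above grow with $d$. The first result of this section shows that they must. It extends Bray's logarithmic count to arbitrary weights and arbitrary transition densities.

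**Definition 4.** *The $i$th variable is* $\epsilon$-predictable *under action $a$ if some mean-zero function $\varphi_i$ of $t_i$ has $\|\varphi_i\|\le1$ and $\|P_a\varphi_i\|_1\ge\epsilon$.*

**Proposition 3.** *Suppose a scheme of size $b$ and norm $\Lambda$ has uniformly distributed points, and $\mathrm E\|\hat P_aV-P_aV\|_1\le\epsilon$ whenever $\|V\|\le1$. Then at most $2\Lambda^2\log(2b)/\epsilon^2$ variables are $2\epsilon$-predictable under $a$.*

For the benchmark there is a sharper bound. It allows any placement of the points and any method of computing the stored values.

**Proposition 4.** *In the benchmark, every sequence of schemes within an $(\alpha,\mu)$-budget satisfies*

$$\liminf_{d\to\infty}\ \sup_{\|u\|\le1}\mathrm E\inf_{y\in[-\bar V,\bar V]^{b_d}}\Big\|u+\beta\sum_jw_jy_j-V^*\Big\|_1\ \ge\ \frac{\beta\rho}{6}\,\rho^{\min(\alpha,2\mu)}.$$

Propositions 2 and 4 match up to a factor that does not depend on $\alpha$ or $\mu$. Let $\nu\equiv\log(1/\epsilon)/\log(1/\rho)$. As $d\to\infty$, error $\epsilon$ then requires, and is attained with,

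$$b=d^{\,\nu+O(1)}\qquad\text{and}\qquad\Lambda=(d/\log b)^{\nu/2+O(1)},$$

where the $O(1)$ terms are bounded uniformly in $\epsilon$.

Setting $\mu=0$ shows that probability weights cannot get the error below $\beta\rho/6$ with any subexponential sample. The bound also shows that the polynomial's degree must grow with the precision, and that it grows quickly when $\rho$ is near one. At $\rho=0.9$, each halving of the error adds about $6.6$ to the degree.

It remains to consider exponential samples. Here I ask how well the exact values of the sampled states determine the other values.

**Definition 5.** *In the benchmark, $\Delta_d(b,\Lambda)$ is the infimum of $\sup_{\|V\|\le1}\mathrm E\|\hat PV-PV\|_1$ over all schemes of size $b$ and norm $\Lambda$.*

Every $V$ with $\|V\|\le1/2$ is the value function of the utility $V-\beta PV$, and $\hat\Gamma V^*-V^*=\beta(\hat P-P)V^*$. So $\Delta_d$ is the best worst-case error of $\hat\Gamma V^*$, up to factors that depend only on $\beta$.

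**Definition 6.** *$\mathcal E(z,\Lambda)\equiv\inf_c\sup_{n\ge0}\big|\rho^n-\int\zeta^n\,c(d\zeta)\big|$, where $c$ ranges over the signed measures on $[-z,z]$ of total variation at most $\Lambda$.*

**Proposition 5.** *Let $(\log b_d)/d\to R\in(0,\infty)$ and $z\equiv\sqrt{1-e^{-2R}}$. For all $\Lambda\ge1$,*

$$0.56\,\mathcal E(z,\Lambda)\le\liminf_{d\to\infty}\Delta_d(b_d,\Lambda)\le\limsup_{d\to\infty}\Delta_d(b_d,\Lambda)\le\mathcal E(z,\Lambda).$$

*Signed combinations of Rust's weights attain the upper bound. For every program in Example 2, they also satisfy the bound of Proposition 2 with $\mathcal E(z,\Lambda)$ in place of $\rho^{\min(\alpha,2\mu)}$.*

**Proposition 6.** *If $z\ge\rho$, then $\mathcal E(z,\Lambda)=0$ for all $\Lambda\ge1$. If $0<z<\rho$, then $\mathcal E(z,1)=\max_n(\rho^n-z^n)$, and there exists $c_0=c_0(z,\rho)>0$ such that, for all $\Lambda\ge1$,*

$$\frac{c_0\,\Lambda^{-\gamma}}{\log(e\Lambda)}\le\mathcal E(z,\Lambda)\le\Lambda^{-\gamma},$$

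*where*

$$\gamma\equiv\frac{F(1)-F(\rho)}{F(\rho)}\qquad\text{and}\qquad F(\zeta)\equiv\int_z^\zeta\frac{dy}{\sqrt{(y^2-z^2)(1-z^2y^2)}}.$$

Thus a sample of $e^{Rd}$ states can imitate autocorrelations up to $z$, and the problem of reaching $\rho$ is one of analytic continuation. The threshold $z=\rho$ corresponds to $(1-\rho^2)^{-d/2}$ states. Above it, Rust's weights have vanishing error. Below it, probability weights have an error floor, and signed weights reduce the error at the rate $\Lambda^{-\gamma+o(1)}$, which no scheme improves.

## Proofs

I use two forms of Gaussian hypercontractivity (see O'Donnell, 2014). Let $T_\zeta$ be the Mehler operator, which multiplies Hermite polynomials of degree $n$ by $\zeta^n$. First, $T_\rho$ is a contraction from $L^2$ to $L^{1+\rho^{-2}}$. Second, a polynomial $f$ of degree $k$ in standard normal variables has $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.

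**Lemma 1.** *Examples 1–3 satisfy Assumptions 2–4.*

*Proof.* In Example 1, $p_a^S\le L^{|S|}$, which gives Assumption 2. Composition with $\Psi_a$ preserves all norms, so take $\Psi_a$ to be the identity.

The operator $Q$ of each $q_{ai}$ fixes constants. It maps mean-zero functions to mean-zero functions, with $L^2$ norm at most $\rho$. The tensor product therefore preserves the Hoeffding decomposition and shrinks order $k$ by $\rho^k$, which gives Assumption 3.

For Assumption 4, write $f=\bar f+g$ with $\bar f$ constant and $g$ of mean zero. Rio's (2009, Proposition 2.1) inequality states that $\|\bar f+h\|_r^2\le\bar f^2+(r-1)\|h\|_r^2$ for mean-zero $h$ and $r>2$. Since $\|Qg\|_2\le\rho\|g\|_2$ and $\|Qg\|\le\sqrt L\|g\|_2$, we get

$$\|Qf\|_r^2\le\bar f^2+(r-1)\rho^{4/r}L^{1-2/r}\|g\|_2^2.$$

This is at most $\|f\|_2^2$ for $r$ near $2$. Minkowski's integral inequality extends the bound to tensor products.

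In Example 2, $P_a=Q_aT_\rho$, where $Q_a$ is the possibly degenerate autoregression with matrix $A_a/\rho$. This operator preserves the Gaussian measure, so it contracts every $L^q$. Hypercontractivity gives Assumption 4. A function with no component of order below $k$ has no Hermite term of degree below $k$, which gives Assumption 3. By Mehler's formula, $\iint(p_a^S)^2=\prod_i(1-\sigma_i^2)^{-1}$, where the $\sigma_i\le\rho$ are the singular values of the rows of $A_a$ in $S$. So Assumption 2 holds with $L=1/(1-\rho^2)$.

In Example 3, suppose the $n_0$ appended variables $y$ have density at most $M$, and let $P_a^\circ$ be the original operator. Assumption 2 holds with $\max(L,M)$ in place of $L$. Moreover,

$$|P_af|\le M\int|P_a^\circ f(\cdot,y)|\,dy.$$

If $f$ has no component of order below $k$, then almost every $f(\cdot,y)$ has none below $k-n_0$. Minkowski's inequality now gives Assumptions 3 and 4 with constant $CM\rho^{-n_0}$. □

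**Lemma 2.** *Let $P_a^z$ be the operator of $p_a^z$, and let $R_a\equiv\sum_lc_lP_a^{z_l}$. Under Assumptions 2 and 3,*

$$\iint p_a^z(t|s)^2\,dt\,ds\le e^{Ldz^2},\qquad\sum_l|c_l|\le(2k/z)^{k-1},\qquad\|R_af-P_af\|_2\le C\rho^k\|f\|_2.$$

*Proof.* Let $N_z$ be the self-adjoint operator that multiplies $f_S$ by $z^{|S|}$. Then $p_a^z(\cdot|s)=N_zp_a(\cdot|s)$, so $P_a^z=P_aN_z$. The $S$-component of $p_a(\cdot|s)$ is an orthogonal projection of $p_a^S(\cdot|s)$. Hence

$$\iint(p_a^z)^2\le\sum_Sz^{2|S|}L^{|S|}=(1+Lz^2)^d.$$

The second bound follows from $|c_l|\le(k/z)^{k-1}/((l-1)!\,(k-l)!)$.

For the third, define $\phi_n\equiv1-\sum_lc_lz_l^n$, so that $(P_a-R_a)f=P_a\sum_S\phi_{|S|}f_S$. The extrapolation is exact for $n<k$, so $\phi_n=0$ for these $n$. The generating function

$$\sum_n\phi_ny^n=\frac1{1-y}-\sum_l\frac{c_l}{1-z_ly}$$

is a polynomial of degree at most $k$ divided by $(1-y)\prod_l(1-z_ly)$. This polynomial vanishes to order $k$ at zero and equals $\prod_l(1-z_l)$ at one. Therefore

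$$\sum_n\phi_ny^n=\frac1{1-y}\prod_{l=1}^k\frac{(1-z_l)y}{1-z_ly}.$$

So $\phi_n$ is the probability that a sum of $k$ independent geometric variables is at most $n$. In particular, $0\le\phi_n\le1$, and Assumption 3 gives the result.

If we instead dim Example 2 with $zA_a$, then $P_a^z=P_aT_z$ and $\iint(p_a^z)^2\le(1-z^2\rho^2)^{-d}\le(1+Lz^2)^d$. The argument then holds with Hermite degree in place of order. □

Neither $\Gamma$ nor $\hat\Gamma$ need be a contraction in $L^1$. The next lemma, a concentrability argument in the manner of Munos (2007), takes the place of that property.

**Lemma 3.** *Let $U_0=0$, let $U_1,\dots,U_H$ be bounded, and let $\delta_h\equiv|U_h-\Gamma[U_{h-1}]|$. Under Assumptions 1 and 4,*

$$\|U_H-V^*\|_1\le\beta^H\bar V+(C|\mathbb A|)^{r/(r-2)}\sum_{h=1}^H\beta^{H-h}\|\delta_h\|_2.$$

*Proof.* Define $D_h\equiv|U_h-V^*|$. Since $\|V^*\|\le\bar V$, we have $D_h\le\delta_h+\beta\max_aP_aD_{h-1}$. Let $\pi_h(s)$ attain the maximum. Define probability densities by $f_H\equiv1$ and

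$$f_{h-1}\equiv\sum_aP_a^*\big(f_h\mathbb 1\{\pi_h=a\}\big),$$

where $P_a^*$ is the adjoint. Then

$$\int f_hD_h\le\|f_h\|_2\|\delta_h\|_2+\beta\int f_{h-1}D_{h-1}.$$

The dual of Assumption 4, followed by interpolation between $L^1$ and $L^2$, gives

$$\|f_{h-1}\|_2\le C|\mathbb A|\,\|f_h\|_{r/(r-1)}\le C|\mathbb A|\,\|f_h\|_2^{2/r}.$$

By induction, $\|f_h\|_2\le(C|\mathbb A|)^{r/(r-2)}$ for all $h$. Summing the recursion and using $D_0\le\bar V$ completes the proof. □

*Proposition 1 Proof.* For each dimmed density, define $(\tilde P_a^zf)(s)\equiv b^{-1}\sum_jp_a^z(m_j|s)f(m_j)$. Rust's normalized operator is $\hat P_a^zf\equiv\tilde P_a^zf/\tilde P_a^z1$, and it satisfies

$$\hat P_a^zf=\tilde P_a^zf+(1-\tilde P_a^z1)\hat P_a^zf,\qquad\|\hat P_a^zf\|\le\|f\|.\tag{1}$$

Define $\hat V_h\equiv\hat\Gamma^h0$. Define deterministic iterates by $W_0\equiv0$ and $W_h\equiv\max_a\{u_a+\beta R_a[W_{h-1}]\}$. Lemmas 2 and 3 give

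$$\|W_H-V^*\|_1\le\beta^H\bar V+C_1\bar V^2\rho^k.$$

Fix $k$ and $H$ to make this less than $\epsilon/2$. Below, implied constants do not depend on $d$ or $b$. By Lemma 2, $\Lambda\equiv\sum_l|c_l|\ge1$ is polynomially bounded, and $\iint(p_a^{z_l})^2\le e$.

Let $|f|_m$ be the root mean square of $f$ over the sample. By (1) and the Cauchy–Schwarz inequality, for all $s$ and all $1\le h\le H$,

$$|\hat V_h(s)-W_h(s)|\le X(s)\,|\hat V_{h-1}-W_{h-1}|_m+Y(s),\tag{2}$$

where

$$X(s)\equiv\sum_{a,l}|c_l|\,\big|p_a^{z_l}(\cdot|s)\big|_m,$$

$$Y(s)\equiv\sum_{a,l}|c_l|\Big(\bar V\big|1-(\tilde P_a^{z_l}1)(s)\big|+\sum_{h<H}\big|\big((\tilde P_a^{z_l}-P_a^{z_l})[W_h]\big)(s)\big|\Big).$$

For fixed $s$, the sample averages in $X$ and $Y$ have $b$ independent terms. For $s=m_i$, they have $b-1$ conditionally independent terms and one zero term, which adds a bias of $O(1/b)$ to each average in $Y$. Computing second moments gives

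$$\mathrm E(|X|_m+\|X\|_2)=O(\Lambda)\qquad\text{and}\qquad\mathrm E(|Y|_m+\|Y\|_2)=O(\Lambda/\sqrt b).$$

Take $T\ge1$. When $|X|_m+\|X\|_2\le T$, iterating (2) on the sample and then integrating its last step yields

$$\|\hat V_H-W_H\|_1\le HT^H(|Y|_m+\|Y\|_2).$$

The complementary event has probability $O(\Lambda/T)$, and $\|\hat V_H-W_H\|\le2\Lambda\bar V$ always holds. Hence

$$\mathrm E\|\hat V_H-W_H\|_1=O\big(T^H\Lambda/\sqrt b+\Lambda^2/T\big).$$

Set $T=N\Lambda^2$ and $b=\lceil(NT^H\Lambda)^2\rceil$. The right side is then $O(1/N)$, which is below $\epsilon/2$ for a large constant $N$, and $b$ is polynomially bounded. □

*Proposition 2 Proof.* Let $k\equiv\max(1,\lceil\min(\alpha,2\mu)\rceil)$. Then $k-1<\alpha$, so there is an $\eta\in(0,1)$ with $k-1<(1-\eta)\alpha$. Set

$$z\equiv\sqrt{\eta\log b/(Ld)},$$

which tends to zero. By Lemma 2, $\iint(p_a^{z_l})^2\le b^\eta$, and the scheme has norm $\Lambda'=O((d/\log b)^{(k-1)/2})$. Either $k=1$ and $\Lambda'=1$, or $k-1<2\mu$. In both cases $\Lambda'\le\Lambda_d$ for large $d$.

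For a fixed bounded $f$, (1) implies

$$|\hat P_a^{z_l}f-P_a^{z_l}f|\le|\tilde P_a^{z_l}f-P_a^{z_l}f|+\|f\|\,|\tilde P_a^{z_l}1-1|.\tag{3}$$

Each term on the right has expected $L^2$ norm at most $\|f\|b^{(\eta-1)/2}$. With Lemma 2, this gives

$$\mathrm E\|\hat P_af-P_af\|_2\le\|f\|\big(C\rho^k+2\Lambda'b^{(\eta-1)/2}\big).$$

The second term vanishes as $d\to\infty$, because $\Lambda'^2=O(d^{k-1})$ and $k-1<(1-\eta)\alpha$.

The $h$th sample is independent of $\hat V_{h-1}$, so we may take $f=[\hat V_{h-1}]$. Thus, with $U_h=\hat V_h$ in Lemma 3, we have $\mathrm E\|\delta_h\|_2\le|\mathbb A|\bar V(C\rho^k+o(1))$. That lemma and $k\ge\min(\alpha,2\mu)$ give the result. □

*Proposition 3 Proof.* Let $\mathcal I$ be the set of $2\epsilon$-predictable variables. For $i\in\mathcal I$, define $\psi_i\equiv\mathrm E(\hat P_a\varphi_i)$. The accuracy hypothesis gives $\|\psi_i\|_1\ge\epsilon$.

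Fix $s$, and let $\sigma_i$ be the sign of $\psi_i(s)$. Then

$$\sum_{i\in\mathcal I}|\psi_i(s)|\le\Lambda\,\mathrm E\max_j\Big|\sum_{i\in\mathcal I}\sigma_i\varphi_i(m_j)\Big|\le\Lambda\sqrt{2|\mathcal I|\log(2b)}.$$

The last step is the sub-Gaussian maximal inequality, since each inner sum has independent mean-zero terms in $[-1,1]$. Integrating over $s$ gives $\epsilon|\mathcal I|\le\Lambda\sqrt{2|\mathcal I|\log(2b)}$. □

*Proposition 4 Proof.* I construct a random value function that no scheme can track. Let $k\equiv\lfloor\min(\alpha,2\mu)\rfloor+1$ and $n\equiv\lfloor d/k\rfloor$. Take $k$ disjoint blocks $x^1,\dots,x^k$ of $x(s)$, each of length $n$, and define

$$\Theta(s)\equiv\frac{x^1}{|x^1|}\otimes\cdots\otimes\frac{x^k}{|x^k|}\qquad\text{and}\qquad K(s,t)\equiv\langle\Theta(s),\Theta(t)\rangle.$$

For any tensor $\tau$, we have $\|\langle\tau,\Theta\rangle\|_2=n^{-k/2}|\tau|$ and

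$$\|\langle\tau,\Theta\rangle\|_q\le(q/n)^{k/2}|\tau|\qquad\text{for }q\ge2.\tag{4}$$

To see (4), apply hypercontractivity to $\langle\tau,x^1\otimes\cdots\otimes x^k\rangle$. The lengths $|x^l|$ are independent of each other and of the directions, and each has $L^q$ norm at least $\sqrt n$.

Let $g$ be a standard normal tensor, independent of the scheme, and let $v\equiv\sin\langle g,\Theta\rangle$. Then $\mathrm E(v(s)v(t))=e^{-1}\sinh K(s,t)$. If $s$ is uniform and $t$ follows $p(\cdot|s)$, the law of large numbers gives $K(s,t)\to\rho^k$ in probability. Hence

$$\mathrm E\int v\,Pv\ \to\ e^{-1}\sinh(\rho^k)\ge\rho^k/e.\tag{5}$$

Set $V^*\equiv v/(1+\beta)$ and $u\equiv V^*-\beta PV^*$, so that $\|u\|\le1$. The error in the proposition equals

$$\frac\beta{1+\beta}\inf_{h\in\mathcal H}\|Pv-h\|_1,\qquad\mathcal H\equiv\Big\{\sum_jw_jy_j:\ |y_j|\le2\bar V\cdot\tfrac{1+\beta}2\Big\}.$$

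Because $2e<6$ and $k\le\min(\alpha,2\mu)+1$, it suffices to show that the expected infimum is at least $\rho^k/e-o(1)$. Condition on the scheme. There are two cases.

Suppose first that $k>2\mu$. Let $q\equiv\log b$, which exceeds $2$ for large $d$, and let $q'$ be its conjugate exponent. We have $|\sinh K-K|\le K^2$. So for any bounded $w$, Hölder's inequality and (4) give

$$\mathrm E\Big(\int wv\Big)^2\le\Big|\int w\,\Theta\Big|^2+\iint|w(s)w(t)|K(s,t)^2\,ds\,dt\le2\|w\|_{q'}^2(2q/n)^k.$$

Also, $\sum_j\|w_j\|_{q'}\le b^{1/q}\big(\int\sum_j|w_j|^{q'}\big)^{1/q'}\le e\Lambda$. Therefore

$$\mathrm E\sup_{h\in\mathcal H}\int hv\le2\bar V\sum_j\mathrm E\Big|\int w_jv\Big|=O\big(\Lambda(\log b/d)^{k/2}\big)\to0.$$

Since $\|Pv-h\|_1\ge\int v\,Pv-\int hv$, the claim follows from (5).

Suppose instead that $k\le2\mu$. Then $k>\alpha$, so $b=d^{\alpha+o(1)}$ and $b\log d=o(n^k)$. Round each $y_j$ to a multiple of $1/(d\Lambda)$, which moves $h$ by at most $1/d$. Then truncate $h$ to $[-1,1]$, which cannot increase its distance from $Pv$. This leaves a finite set $\mathcal H'$ with $\log|\mathcal H'|=O(b\log d)$.

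For each $h\in\mathcal H'$, the map $g\mapsto\int hv$ has mean zero and Lipschitz constant at most $n^{-k/2}$. Gaussian concentration gives

$$\mathrm E\max_{h\in\mathcal H'}\int hv\le\sqrt{2n^{-k}\log|\mathcal H'|}\to0,$$

and the claim again follows from (5). Both cases' bounds are uniform over realizations of the scheme. □

**Lemma 4.** *Let $\mathcal F$ be the set of real power series $f(\zeta)=\sum_nf_n\zeta^n$ with $\sum_n|f_n|\le1$. Then*

$$\mathcal E(z,\Lambda)=\sup_{f\in\mathcal F}\Big(f(\rho)-\Lambda\max_{[-z,z]}|f|\Big).$$

*Proof.* By definition, $\mathcal E(z,\Lambda)=\inf_c\sup_{f\in\mathcal F}\big(f(\rho)-\int f\,dc\big)$. The objective is affine and continuous in each argument, both sets are convex, and the set of measures is weak-* compact. Sion's (1958) minimax theorem lets us exchange the infimum and supremum. □

*Proposition 5 Proof.* I prove the upper bound for every program in Example 2. Fix $\delta>0$. The map $\zeta\mapsto(\zeta^n)_{n\ge0}$ is Lipschitz from $[-z,z]$ to $\ell^\infty$. So there are finitely many $\zeta_l\in(-z,z)$ and real numbers $c_l$ with

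$$\sum_l|c_l|\le\Lambda\qquad\text{and}\qquad\sup_n\Big|\rho^n-\sum_lc_l\zeta_l^n\Big|\le\mathcal E(z,\Lambda)+\delta.$$

With $Q_a$ as in Lemma 1, $Q_aT_{\zeta_l}$ is the autoregression with matrix $(\zeta_l/\rho)A_a$. The Hermite expansion gives

$$\Big\|P_aV-\sum_lc_lQ_aT_{\zeta_l}V\Big\|_2\le(\mathcal E(z,\Lambda)+\delta)\|V\|_2.$$

It remains to show that Rust's weights approximate each $Q_aT_{\zeta_l}$. I use the truncation argument of Chatterjee and Diaconis (2018). Let $p$ be this operator's density, and choose $R'$ with $-\frac12\log(1-\zeta_l^2)<R'<R$. Split $p$ at the level $e^{R'd}$ in both terms of (3). For $\|V\|\le1$, the expected $L^1$ error is then at most

$$2\sqrt{e^{R'd}/b}+4\Pr\big(\log p(t|s)>R'd\big),$$

where $s$ is uniform and $t$ follows $p(\cdot|s)$.

After rotating $x(s)$ and $x(t)$, the variable $\log p(t|s)$ is a sum of $d$ independent terms. They have means $-\frac12\log(1-\sigma_i^2)$ and variances $\sigma_i^2$, where the $\sigma_i\le|\zeta_l|$ are the singular values of $(\zeta_l/\rho)A_a$. By Chebyshev's inequality, the displayed bound vanishes. The pointwise error is at most $2$, so the expected $L^2$ error vanishes too. Letting $\delta\to0$ slowly with $d$ gives the upper bound, and Lemma 3 gives the statement about value iteration.

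For the lower bound, I use Krivine's (1979) construction. Fix $f\in\mathcal F$ and let $\kappa\equiv\log(1+\sqrt2)$. The series $\sin(\kappa f(\zeta))=\sum_nh_n\zeta^n$ has $\sum_n|h_n|\le\sinh\kappa=1$.

Define $\theta(s)\equiv x(s)/|x(s)|$, choosing any unit vector where this is undefined. Let $G_n(s)\equiv\langle g_n,\theta(s)^{\otimes n}\rangle$ for independent standard normal tensors $g_n$. Form the two fields

$$\sum_n\sqrt{|h_n|}\,G_n\qquad\text{and}\qquad\sum_n\operatorname{sign}(h_n)\sqrt{|h_n|}\,G_n,$$

and add an independent normal scalar to each to bring its variance to one. Let $V$ and $v$ be their signs, drawn independently of the scheme. Standard normals with correlation $\sigma$ have signs with correlation $\frac2\pi\arcsin\sigma$, so

$$\mathrm E\big(v(s)V(t)\big)=\frac{2\kappa}\pi f\big(\langle\theta(s),\theta(t)\rangle\big).\tag{6}$$

Fix $z'\in(z,1)$ and condition on the scheme. Let $\Omega$ be the set of $s$ with $|\langle\theta(s),\theta(m_j)\rangle|\le z'$ for all $j$. Each squared inner product has a $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution, which is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$. So the complement of $\Omega$ has measure at most $b(1-z'^2)^{(d-1)/2}\to0$.

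Under the benchmark transition, $\langle\theta(s),\theta(t)\rangle\to\rho$ in probability. Thus (6) yields

$$\mathrm E\|PV-\hat PV\|_1\ge\mathrm E\int_\Omega v\,(PV-\hat PV)\ge\frac{2\kappa}\pi\Big(f(\rho)-\Lambda\max_{[-z',z']}|f|\Big)-o(1),$$

uniformly over schemes. Let $d\to\infty$, then $z'\downarrow z$, and take the supremum over $f$. Lemma 4 and $2\kappa/\pi>0.56$ give the result. □

*Proposition 6 Proof.* If $z\ge\rho$, take the unit mass at $\rho$. Now suppose $z<\rho$. When $\Lambda=1$, every feasible measure has $\int\zeta^n\,dc\le z^n$, and the unit mass at $z$ attains equality for all $n$. This gives $\mathcal E(z,1)$.

For general $\Lambda$, extend $F$ to the upper half-plane. It is the Schwarz–Christoffel map onto the rectangle $(0,2F(1))\times(0,J)$, where

$$J\equiv\int_{-z}^z\frac{dy}{\sqrt{(z^2-y^2)(1-z^2y^2)}}.$$

It sends $[-z,z]$ to the left side, $[z,1/z]$ to the bottom, and $[-1/z,-z]$ to the top. The substitution $y\mapsto1/y$ shows that $\operatorname{Re}F=F(1)$ on the upper unit semicircle. By reflection, $\operatorname{Re}F/F(1)$ is the harmonic function on the unit disk slit along $[-z,z]$ that equals zero on the slit and one on the circle.

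For the upper bound, take a nonzero $f\in\mathcal F$ and let $M\equiv\max_{[-z,z]}|f|$. The function $\log|f|$ is subharmonic, at most $\log M$ on the slit, and at most zero on the circle. The maximum principle gives

$$|f(\rho)|\le M^\omega,\qquad\omega\equiv1-F(\rho)/F(1).$$

If $M^\omega-\Lambda M>0$, then $M<\Lambda^{-1/(1-\omega)}$, so $M^\omega<\Lambda^{-\omega/(1-\omega)}=\Lambda^{-\gamma}$. Lemma 4 gives $\mathcal E(z,\Lambda)\le\Lambda^{-\gamma}$.

For the lower bound, let $\tau\equiv\pi/J$ and $g_n\equiv\cosh(n\tau F)$ for $n\in\mathbb N$. This function is real and continuous on $(-1/z,1/z)$, so reflection extends it analytically to $|\zeta|<1/z$, with real coefficients. It has the following properties:

- $|g_n|\le1$ on $[-z,z]$, where $F$ is imaginary.
- $g_n(\rho)\ge e^{n\tau F(\rho)}/2$.
- On the unit circle, $|g_n|\le e^{n\tau F(1)}$ and $|g_n'|\le n\tau e^{n\tau F(1)}/(1-z^2)$.

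By the last property, Parseval's identity, and the Cauchy–Schwarz inequality, the absolute values of the coefficients of $g_n$ sum to at most $C_2ne^{n\tau F(1)}$, where $C_2$ depends only on $z$. Lemma 4 therefore gives

$$\mathcal E(z,\Lambda)\ge\frac{e^{n\tau F(\rho)}/2-\Lambda}{C_2ne^{n\tau F(1)}}.$$

Take the least $n$ with $e^{n\tau F(\rho)}\ge4\Lambda$. Then the numerator is at least $\Lambda$, $n=O(\log(e\Lambda))$, and $e^{n\tau F(1)}=O(\Lambda^{F(1)/F(\rho)})=O(\Lambda^{1+\gamma})$. □

## References

Beck, Christian, Arnulf Jentzen, Konrad Kleinberg, Thomas Kruse. 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Belomestny, Denis. 2026. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Belomestny, Denis, John Schoenmakers. 2024. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. arXiv:2407.00388.

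Bray, Robert L. 2022. A comment on "Using randomization to break the curse of dimensionality." *Econometrica* **90**(4) 1915–1929.

Broadie, Mark, Paul Glasserman, Zachary Ha. 2000. Pricing American options by simulation using a stochastic mesh with optimized weights. *Probabilistic Constrained Optimization*. Kluwer.

Chatterjee, Sourav, Persi Diaconis. 2018. The sample size required in importance sampling. *Annals of Applied Probability* **28**(2) 1099–1135.

Gordon, Geoffrey J. 1995. Stable function approximation in dynamic programming. *International Conference on Machine Learning*.

Kearns, Michael, Yishay Mansour, Andrew Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** 193–208.

Krivine, Jean-Louis. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* **31** 16–30.

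Linial, Nathan, Yishay Mansour, Noam Nisan. 1993. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM* **40**(3) 607–620.

Munos, Rémi. 2007. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization* **46**(2) 541–561.

Munos, Rémi, Csaba Szepesvári. 2008. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research* **9** 815–857.

O'Donnell, Ryan. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Polyanskiy, Yury, Ananda Theertha Suresh, Yihong Wu. 2017. Sample complexity of population recovery. *Conference on Learning Theory*.

Rio, Emmanuel. 2009. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* **22** 146–163.

Rust, John. 1997. Using randomization to break the curse of dimensionality. *Econometrica* **65**(3) 487–516.

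Sion, Maurice. 1958. On general minimax theorems. *Pacific Journal of Mathematics* **8**(1) 171–176.

Tauchen, George. 1986. Finite state Markov-chain approximations to univariate and vector autoregressions. *Economics Letters* **20**(2) 177–181.

Temme, Kristan, Sergey Bravyi, Jay M. Gambetta. 2017. Error mitigation for short-depth quantum circuits. *Physical Review Letters* **119** 180509.
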